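# How degenerate can a local quantum Hamiltonian be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the spectrum of a $k$-local Hamiltonian on $n$ qubits can sit at one energy. We assume only that the Hamiltonian contains $r$ nonzero Pauli terms of weight $k$ with disjoint supports. Its other terms, its interaction graph and its coefficients are arbitrary.

**Degeneracy.** Every eigenvalue has multiplicity at most $2^{O(k)}2^n/\sqrt r$. The rate $r^{-1/2}$ is optimal, and an exponential dependence on $k$ is necessary. The diagonal case is the polynomial Littlewood–Offord bound conjectured by Nguyen and Vu and proved in 2026. For general noncommuting Hamiltonians we know of no earlier bound that tends to zero with $r$.

**Polarized states.** In a product state of polarization at most $b$, the largest possible probability of a single energy is $\Theta_k(b+r^{-1/2})$ for every $k\ge2$. The term $b$ has no classical counterpart.

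**Energy windows.** Unlike in the classical case, half of the spectrum can lie in an arbitrarily short interval even when the $r$ terms have size at least one. We prove that intervals obey the $r^{-1/2}$ bound with a logarithmic correction, whose leading constant is optimal.

## 1 Introduction

Suppose that a device should implement a Hamiltonian $H_0$ but implements $H$. The error $\Delta H=H-H_0$ is visible in the dynamics only to the extent that its eigenvalues $\lambda_a$ differ from one another. Bluhm, Caro, Escudero Gutiérrez, Lee, Oufkir, Rouzé and Shin [BCE+26] build their certification algorithm on two quantities that express this:

$$
I(t)=\frac1{4^n}\sum_{a,a'}\cos\big((\lambda_a-\lambda_{a'})t\big),\qquad
\Lambda(\Delta H,\varepsilon)=\Pr_{a,a'}\big[|\lambda_a-\lambda_{a'}|\ge\varepsilon\big].
$$

The first is the spectral form factor. It is also the probability that Bell sampling from $e^{-it\Delta H}$ returns the identity, so that the error goes unnoticed [SiT25]. For the second, they use hypercontractivity to show that $\Lambda(\Delta H,\|\Delta H\|_F)\ge 9^{-k}/3$ for every traceless $k$-local $\Delta H$.

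This estimate is the same whether one coupling is wrong or all of them are. It leaves open that a 2-local Hamiltonian with all its couplings switched on has an eigenspace filling most of the Hilbert space. For fermions something like this does happen: a dense quadratic Hamiltonian can have just two eigenvalues. We therefore ask:

> *How large can an eigenspace of a local qubit Hamiltonian with many terms be?*

Counting terms is not enough, because $(I+Z)\otimes H'$ vanishes on half of the space for every $H'$. Following the classical literature [RV13, MNV16], we count disjoint terms of top weight. With $r$ such terms, the answer is a $\Theta_k(r^{-1/2})$ fraction of the space.

### 1.1 Results and Technical Overview

Let $H=\sum_{|P|\le k}h_PP$ be a $k$-local Hamiltonian on $n$ qubits. Its *matching number* is the largest number of Pauli strings of weight exactly $k$ that have nonzero coefficients and pairwise disjoint supports. For $k=2$ this is the size of a maximum matching in the interaction graph. We write $\Pi_E$ for the projector onto $\ker(H-E)$.

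#### 1.1.1 Degeneracy

Our main result is the following (see Theorem 10).

**Result 1.** *If $H$ is $k$-local with matching number at least $r$, then for every $E$,*

$$
\frac{\operatorname{Tr}\Pi_E}{2^n}\le\frac{C_k}{\sqrt r},\qquad C_k:=40k\cdot32^k .
$$

*For all $k$ and $r$, there are examples where the left side is $\Omega(\min\{1,2^{k/2}/\sqrt r\})$.*

Applied to $\Delta H$, this gives the optimal bound on the plateau of the spectral form factor:

$$
\lim_{T\to\infty}\frac1T\int_0^TI(t)\,dt=1-\lim_{\varepsilon\downarrow0}\Lambda(\Delta H,\varepsilon)=\sum_E\Big(\frac{\operatorname{Tr}\Pi_E}{2^n}\Big)^2\le\frac{C_k}{\sqrt r}.\tag{1}
$$

It is also a structure theorem. If an eigenspace fills a fraction $\mu$ of the Hilbert space, then the at most $kC_k^2/\mu^2$ qubits of a maximal matching meet every weight-$k$ term of $H$, however weak that term is.

**The proof.** There are three steps.

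1. We conjugate $H-E$ by non-unitary product operators, rescale, and pass to a limit. The limit is a degree-$k$ polynomial $p$ in the commuting raising operators $|1\rangle\langle0|_i$, and its kernel is at least as large as that of $H-E$. The operator $p$ is nilpotent, so it is not a classical random variable, and classical anticoncentration does not apply to it.

2. After a further conjugation, $p$ is normal up to a relative error $O_k(r^{-1/2})$. A nearly normal nilpotent operator must have long Jordan blocks. Together with hypercontractivity, this shows that $p^d$ still has rank $\Omega_k(2^n)$ when $d$ is a small multiple of $\sqrt r$.

3. We amplify this constant-fraction statement. Let $p_G$ consist of the terms of $p$ inside a group $G$ of qubits. Whatever the terms linking $G$ to the other qubits are, all but $k2^n/d$ dimensions of $\ker p$ lie in $\ker p_G^d$. For disjoint groups these conditions concern different tensor factors, so their relative dimensions multiply. This gives a recursion whose solution is $O_k(r^{-1/2})$.

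#### 1.1.2 Polarized states

Result 1 concerns an energy measurement on the maximally mixed state. For diagonal Hamiltonians, the probability of any one energy also tends to zero when the bits have a fixed bias [MNV16, Theorem 1.7]. This fails for quantum Hamiltonians, and we determine by how much (see Theorem 11).

**Result 2.** *Let $k\ge2$. The supremum of $\operatorname{Tr}[\rho\Pi_E]$ over $k$-local Hamiltonians with matching number at least $r$, energies $E$, and product states $\rho$ with Bloch vectors of length at most $b$, is $\Theta_k(b+r^{-1/2})$.*

#### 1.1.3 Energy windows

For diagonal Hamiltonians whose $r$ disjoint terms have size at least one, every unit interval contains at most an $r^{-1/2+o(1)}$ fraction of the spectrum, whatever the other coefficients are [MNV16, Theorem 1.6]. This also fails in the quantum setting, because a strongly coupled qubit can cancel all $r$ terms at second order in perturbation theory. The following replaces it (see Theorem 12 and Proposition 13).

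**Result 3.** *Suppose that the $r$ disjoint terms satisfy $|h_P|\ge1$, and let $\|H\|_F\le M$. For $0<\eta<M$, the fraction of eigenvalues in any interval of radius $\eta$ is at most*

$$
\frac{kC_k}{\sqrt r}+\frac{\log(BM)}{\log(M/\eta)},
$$

*where $B$ depends only on $k$ and $r$. The second term cannot be multiplied by a constant smaller than one, even for $k=2$.*

Consequently, a single run of the Bell sampling experiment of [BCE+26], at a long random time, detects $r$ disjoint faulty couplings with probability $1-O_k(r^{-1/2})$. The time needed does not depend on $n$ (Corollary 14). This saves experiments rather than evolution time. The constant $B$ comes from a compactness argument and is not explicit.

### 1.2 Related work

**Hamiltonian certification.** Our question comes from the spectral estimate in [BCE+26, Section 3]. Step 2 above adapts their comparison of second and fourth moments to a nilpotent operator. Later work on certification [ShT26, ELZ26] concerns evolution time and the permitted controls.

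**The polynomial Littlewood–Offord problem.** A diagonal $k$-local Hamiltonian is a degree-$k$ polynomial in random signs. Erdős [Erd45] settled $k=1$. For higher degrees, the bounds of Costello, Tao and Vu [CTV06] and of Razborov and Viola [RV13] were improved to $r^{-1/2+o(1)}$ by Meka, Nguyen and Vu [MNV16]. The optimal bound conjectured by Nguyen and Vu was proved for $k=2$ by Kwan and Sauermann [KS23], and for all $k$ in a recent paper of Grebennikov [Gre26]. The diagonal case of Result 1 is therefore not new. Our proof covers that case and uses none of these results. Raising operators were applied to the linear problem by Stanley [Sta80] and Proctor [Pro82].

**Spectra of local Hamiltonians.** For arbitrary nonscalar $k$-local Hamiltonians, hypercontractivity bounds relative multiplicities by $1-2^{-O(k)}$ [MO10, Mon12]. Much more is known about the density of states of spin chains [KLW15] and of models with random couplings [ES14]. There is also an invariance principle for operators with small influences [QY21]. Result 1 needs no hypothesis on geometry, randomness or influences.

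**Origins of the techniques.** Lemma 5 is a simple instance of holomorphic hypercontractivity [Jan83, Kem05]. Lemma 6 is an operator version of passing to an initial form in commutative algebra. The scaling in Lemma 7 is in the style of Kempf and Ness [KN79], and Lemma 8 is related to Henrici's bound on departure from normality [Hen62]. The dimension count in Lemma 9 is an elementary form of the bound on minimal indices of a matrix polynomial [For75]. Theorem 12 follows the idea behind the Craig–Simon log-Hölder estimate [CS83], and Proposition 13 uses a mediator-qubit gadget [OT08]. We prove every statement we need.

### 1.3 Discussion and open problems

For fixed $k$, noncommutativity changes the largest possible degeneracy by at most a constant factor. It does make the bound much less stable under polarizing the state or widening the energy window. Three questions remain.

**Dependence on the locality.** The best constant in Result 1 lies between $\Omega(2^{k/2})$ and $O(k32^k)$. Is its exponential growth rate the same as for diagonal Hamiltonians?

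**Effective windows.** Can $\log B$ in Result 3 be taken polynomial in $r$?

**Fermions.** For Majorana operators $\gamma_1,\dots,\gamma_{2r}$, the Hamiltonian $\frac ir(\gamma_1+\dots+\gamma_r)(\gamma_{r+1}+\dots+\gamma_{2r})$ has $r$ disjoint terms and squares to the identity. Thus Result 1 is false for fermionic locality. Which parameter should replace the matching number for quartic interactions?

## 2 Preliminaries

We write $\tau=2^{-n}\operatorname{Tr}$ and $\|A\|_s=\tau(|A|^s)^{1/s}$, so that $\|A\|_F=\|A\|_2$. An operator, not necessarily Hermitian, is $k$-local if it is a combination of Pauli strings of weight at most $k$. Its matching number is defined as for Hamiltonians. Throughout, $k,r\ge1$. The *relative nullity* of $A$ is

$$
\nu(A)=2^{-n}\dim\ker A .
$$

It is unchanged by similarity and by tensoring with an identity. We often use the fact that a limit of matrices of rank at most $m$ has rank at most $m$.

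### 2.1 Forms in the raising operators

Let $x_i=|1\rangle\langle0|$ act on qubit $i$. These operators commute, and

$$
x_i^2=0,\qquad x_i^\dagger x_i=x_ix_i^\dagger+Z_i .
$$

For $S\subseteq[n]$, put $x_S=\prod_{i\in S}x_i$ and $Z_S=\prod_{i\in S}Z_i$. For $p=\sum_Sc_Sx_S$ with complex coefficients, define

$$
\|p\|_{\rm c}^2=\sum_S|c_S|^2,\qquad \operatorname{Inf}_i(p)=\sum_{S\ni i}|c_S|^2,\qquad p_G=\sum_{S\subseteq G}c_Sx_S\quad(G\subseteq[n]).
$$

We call $p$ a *$k$-form* if only sets of size $k$ occur. In that case $\|p\|_2^2=2^{-k}\|p\|_{\rm c}^2$, and the matching number of $p$ is the largest number of disjoint sets $S$ with $c_S\ne0$.

For $t\in\mathbb C^n$, the *rescaling* of $p$ by $t$ replaces each $x_i$ by $t_ix_i$. If no $t_i$ vanishes, this is conjugation by $\bigotimes_i\operatorname{diag}(1,t_i)$, which is unitary when all $|t_i|=1$.

For a scalar $t\neq0$, let $D_G(t)$ apply $\operatorname{diag}(1,t)$ to each qubit of $G$. For a $k$-form $p$,

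$$
D_G(t)\,p\,D_G(t)^{-1}=\sum_St^{|S\cap G|}c_Sx_S .\tag{2}
$$

The right side is a polynomial in $t$ of degree at most $k$. Its coefficients commute, and the coefficient of $t^k$ is $p_G$.

**Lemma 4.** *Let $p$ be a $k$-form, and let $W$ be a subspace invariant under $D_G(t)$ for all $t\ne0$. Then $\dim(W\cap\ker p)\le\dim(W\cap\ker p_G)$.*

*Proof.* The restriction of $t^{-k}D_G(t)pD_G(t)^{-1}$ to $W$ has the same rank as $p|_W$. By (2), it tends to $p_G|_W$ as $t\to\infty$. ∎

### 2.2 A Bonami lemma for raising operators

**Lemma 5.** *Every $q=\sum_Sc_Sx_S$ satisfies $\|q\|_4\le\|q\|_{\rm c}$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $q=f+x_ng$, where $f$ and $g$ act on the first $n-1$ qubits. In blocks with respect to the last qubit,

$$
q^\dagger q=\begin{pmatrix}f^\dagger f+g^\dagger g&g^\dagger f\\ f^\dagger g&f^\dagger f\end{pmatrix}.
$$

Put $\alpha=\|f\|_4^2$ and $\beta=\|g\|_4^2$. The triangle and Hölder inequalities give

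$$
\|q\|_4^4=\|q^\dagger q\|_2^2\le\tfrac12\big((\alpha+\beta)^2+2\alpha\beta+\alpha^2\big)\le(\alpha+\beta)^2 .
$$

By induction, $\alpha+\beta\le\|f\|_{\rm c}^2+\|g\|_{\rm c}^2=\|q\|_{\rm c}^2$. ∎

## 3 Degeneracy of local Hamiltonians

In this section we prove Result 1, following the three steps of the overview.

**From local operators to forms.** Expand a $k$-local operator $A$ in the orthogonal basis $\{I,Z,x,x^\dagger\}^{\otimes n}$. Only words with at most $k$ non-identity factors occur. The *leading form* of $A$ is the part of this expansion made up of the words $x_S$ with $|S|=k$. Adding a multiple of the identity does not change it.

**Lemma 6.** *Let $A=\sum_Pa_PP$ be $k$-local.*

1. *If $p$ is the leading form of $A$, then $\nu(A)\le\nu(p)$.*
2. *Let $P_1,\dots,P_r$ have nonzero coefficients and disjoint supports $S_1,\dots,S_r$ of size $k$. For a product unitary $U\in SU(2)^n$, let $c_S(U)$ be the coefficients of the leading form of $UAU^\dagger$. Then all $c_{S_j}(U)$ are nonzero for a dense set of $U$. Moreover, some $U$ satisfies $|c_{S_j}(U)|^2\ge(2/3)^k|a_{P_j}|^2$ for all $j$.*

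*Proof.* Consider

$$
A(t)=t^kD_{[n]}(t)^{-1}A\,D_{[n]}(t).\tag{3}
$$

A word with $m$ factors $x$ and $m'$ factors $x^\dagger$ is multiplied by $t^{k-m+m'}$. The exponent is nonnegative, and it vanishes only for the words $x_S$ with $|S|=k$. So $A(t)$ extends to a polynomial with $A(0)=p$. It has the rank of $A$ for $t\ne0$, which proves the first part.

For the second part, $2x^\dagger=X+\mathrm iY$ gives

$$
c_S(U)=\tau\Big(A\prod_{i\in S}U_i^\dagger(X_i+\mathrm iY_i)U_i\Big).
$$

Let $v_i\in\mathbb C^3$ be the vector of Pauli coefficients of the $i$th factor, so that $|v_i|^2=2$. For independent Haar random $U_i$, Schur's lemma gives $\mathbb E[v_iv_i^\dagger]=\frac23I_3$. Hence

$$
\mathbb E|c_S(U)|^2=(2/3)^k\sum_{\operatorname{supp}P=S}|a_P|^2 .
$$

Each $c_{S_j}$ is therefore a nonzero real-analytic function on a connected manifold, so it is nonzero on a dense open set. It depends only on the $U_i$ with $i\in S_j$. Since the $S_j$ are disjoint, we can make every $|c_{S_j}|^2$ at least its mean simultaneously. ∎

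**Lower bounding the rank of powers.** A perfect matching allows us to equalize the influences of a form, and a form with small influences is nearly normal.

**Lemma 7.** *Let $p$ be a $k$-form on exactly $kr$ qubits with matching number $r$, and let $\theta>1/r$. Then a nonzero multiple of $p$ is similar to a $k$-form $q$ with*

$$
\|q\|_{\rm c}=1,\qquad\|q^\dagger q-qq^\dagger\|_2\le2^k\sqrt\theta .
$$

*Proof.* Write $p=\sum_Sc_Sx_S$, and let $S_1,\dots,S_r$ partition the qubits with all $c_{S_j}\ne0$. For $u\in\mathbb R^{kr}$, put $u(S)=\sum_{i\in S}u_i$ and

$$
\Phi(u)=\log\sum_S|c_S|^2e^{u(S)}-\frac1r\sum_iu_i .
$$

Keeping only the terms $S_j$ and applying the AM–GM inequality gives $\Phi\ge\log\big(r\prod_j|c_{S_j}|^{2/r}\big)$. A smooth function on a Euclidean space that is bounded below has points of arbitrarily small gradient.

Let $q$ be the rescaling of $p$ by $t_i=e^{u_i/2}$, normalized so that $\|q\|_{\rm c}=1$. Then $\partial\Phi/\partial u_i=\operatorname{Inf}_i(q)-1/r$. We can thus choose $u$ with $\operatorname{Inf}_i(q)\le\theta$ for all $i$.

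Write $q=\sum_Se_Sx_S$ and $\partial_Tq=\sum_{S\supseteq T}e_Sx_{S\setminus T}$. Applying $x_i^\dagger x_i=x_ix_i^\dagger+Z_i$ at each site of $S\cap S'$ gives

$$
x_{S'}^\dagger x_S=\sum_{T\subseteq S\cap S'}Z_T\,x_{S\setminus T}\,x_{S'\setminus T}^\dagger .
$$

Summing over $S$ and $S'$, we obtain

$$
q^\dagger q-qq^\dagger=\sum_{T\ne\emptyset}M_T,\qquad M_T=Z_T(\partial_Tq)(\partial_Tq)^\dagger .
$$

Every Pauli string in $M_T$ has a $Z$ at each site of $T$. It has at most $k$ factors $Z$ in total, because they arise only on $S\cap S'$. A given string therefore occurs in at most $2^k$ of the $M_T$. By Parseval's identity, Cauchy–Schwarz and Lemma 5,

$$
\|q^\dagger q-qq^\dagger\|_2^2\le2^k\sum_{T\ne\emptyset}\|M_T\|_2^2=2^k\sum_{T\ne\emptyset}\|\partial_Tq\|_4^4\le2^k\sum_{T\ne\emptyset}\|\partial_Tq\|_{\rm c}^4 .
$$

Finally, $\|\partial_Tq\|_{\rm c}^2\le\theta$ for $T\neq\emptyset$, and $\sum_T\|\partial_Tq\|_{\rm c}^2=2^k$. So the right side is at most $4^k\theta$. ∎

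**Lemma 8.** *Let $p$ be a $k$-form on exactly $kr$ qubits with matching number $r$, and let $d=\lceil4^{-k}\sqrt r\,\rceil$. Then $\nu(p^d)\le1-4^{-k-1}$.*

*Proof.* Fix $\theta>1/r$ and take $q$ from Lemma 7, so that $\nu(q^d)=\nu(p^d)$. Let $K_j$ be the orthogonal projector onto $\ker q^j$.

Since $q$ maps $\ker q^{j+1}$ into $\ker q^j$, we have $qK_{j+1}=K_jqK_{j+1}$. Hence $\|qK_{j+1}\|_2\le\|K_jq\|_2$, and

$$
\|qK_{j+1}\|_2^2-\|qK_j\|_2^2\le\tau\big(K_j(qq^\dagger-q^\dagger q)\big)\le2^{k-1}\sqrt\theta .
$$

For the last step, the commutator is traceless, so we may replace $K_j$ by $K_j-I/2$, whose 2-norm is $1/2$. As $qK_1=0$, summing over $1\le j<d$ gives

$$
\|qK_d\|_2^2\le(d-1)2^{k-1}\sqrt\theta\le2^{-k-1}\sqrt{r\theta}.
$$

On the other hand, Cauchy–Schwarz and Lemma 5 give

$$
\|q(I-K_d)\|_2^2=\tau\big(q^\dagger q(I-K_d)\big)\le\|q\|_4^2\,\|I-K_d\|_2\le\sqrt{1-\nu(p^d)} .
$$

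The left sides of these two estimates add up to $\|q\|_2^2=2^{-k}$. Letting $\theta\downarrow1/r$ yields $\sqrt{1-\nu(p^d)}\ge2^{-k-1}$. ∎

**Transferring the kernel to a group of qubits.** The next lemma removes all interactions between a group and the rest of the system, at the price of taking a power.

**Lemma 9.** *For every $k$-form $p$ on $n$ qubits, every $G\subseteq[n]$ and every integer $d\ge1$,*

$$
\dim\big(\ker p\cap\ker p_G^d\big)\ge\dim\ker p-\frac{k2^n}{d}.
$$

*Proof.* Put $N=2^n$ and $m=\dim\ker p$. Let $p(t)$ be the polynomial (2). It satisfies $p(1)=p$ and has rank $N-m$ for every $t\ne0$. Define

$$
\mathcal S_j=\{f\in\mathbb C^N[t]:\ \deg f<j,\ \ p(t)f(t)\equiv0\},\qquad\mathcal S_0=\{0\},
$$

and let $V=\{f(1):f\in\mathcal S_d\}$. Clearly $V\subseteq\ker p$.

We first show that $V\subseteq\ker p_G^d$. Let $f\in\mathcal S_j$, and let $f_{j-1}$ be its coefficient of $t^{j-1}$. The coefficient of $t^{j+k-1}$ in $p(t)f(t)$ is $p_Gf_{j-1}$, so this vector vanishes. Also $p(t)p_Gf(t)=p_Gp(t)f(t)=0$. Therefore $p_G\mathcal S_j\subseteq\mathcal S_{j-1}$, and iterating gives $p_G^d\mathcal S_d=\{0\}$.

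It remains to bound $\dim V$. If $\deg f<d$, then $p(t)f(t)$ has degree less than $d+k$. It vanishes identically as soon as it vanishes at $d+k$ distinct nonzero points, and each point imposes at most $N-m$ linear conditions on $f$. Hence

$$
\dim\mathcal S_d\ge dN-(d+k)(N-m)\ge dm-kN .
$$

For $1\le j\le d$, evaluation at $t=1$ maps $\mathcal S_j$ into $V$ with kernel $(t-1)\mathcal S_{j-1}$. Thus $\dim\mathcal S_j-\dim\mathcal S_{j-1}\le\dim V$. Summing over $j$ gives $d\dim V\ge\dim\mathcal S_d\ge dm-kN$. ∎

**The recursion.** We can now combine the lemmas.

**Theorem 10.** *Every $k$-local operator $A$ with matching number at least $r$ satisfies $\nu(A)\le C_k/\sqrt r$, where $C_k=40k\cdot32^k$. In particular, this applies to $A=H-E$.*

*Proof.* By Lemma 6, it suffices to treat a $k$-form $p$. Put $L=4^{k+1}$. We use strong induction on $r$, for all $n$ at once. If $r<2L$, the claimed bound exceeds one.

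**Splitting the matching.** Let $r\ge2L$ and $s=\lfloor r/2L\rfloor$, so that $r/4L\le s\le r/2L$. Take $r$ disjoint sets with nonzero coefficients. Form disjoint groups of qubits $G_1,\dots,G_L$, each the union of $s$ of these sets. Let $G_0$ be the union of the remaining $r-Ls$ sets, and note that $r/2\le r-Ls<r$. Define

$$
d=\lceil4^{-k}\sqrt s\,\rceil,\qquad W=\bigcap_{j=1}^L\ker p_{G_j}^d .
$$

**Restricting the kernel to $W$.** Codimension inside $\ker p$ is subadditive under intersections. So Lemma 9 gives

$$
\nu(p)-2^{-n}\dim(W\cap\ker p)\le\frac{Lk}{d}\le\frac{2k4^kL^{3/2}}{\sqrt r}=\frac{16k\,32^k}{\sqrt r}.\tag{4}
$$

**Bounding the kernel inside $W$.** The conditions defining $W$ do not involve the qubits of $G_0$. Hence $W$ is invariant under $D_{G_0}(t)$, and Lemma 4 applies. The operators $p_{G_0},\dots,p_{G_L}$ act on disjoint tensor factors, so

$$
2^{-n}\dim(W\cap\ker p)\le2^{-n}\dim(W\cap\ker p_{G_0})=\nu(p_{G_0})\prod_{j=1}^L\nu(p_{G_j}^d).
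$$

By induction, $\nu(p_{G_0})\le C_k\sqrt{2/r}$. Lemma 8, applied on the $ks$ qubits of each $G_j$, bounds the product by $(1-1/L)^L\le1/e$. Together with (4),

$$
\nu(p)\le\Big(\frac{\sqrt2}{e}+\frac{16}{40}\Big)\frac{C_k}{\sqrt r}\le\frac{C_k}{\sqrt r}.\qquad∎
$$

**Optimality.** We use the classical example from [MNV16]. Let $H=\sum_{j=1}^r|1^k\rangle\langle1^k|_{S_j}$, with disjoint sets $S_j$ of size $k$. Its spectral distribution is binomial, with variance $v\le r2^{-k}$. By Chebyshev's inequality, at most $4\sqrt v+1$ eigenvalues carry three quarters of the mass. By Cauchy–Schwarz,

$$
\max_E\nu(H-E)\ge\sum_E\nu(H-E)^2\ge\frac{9}{16(4\sqrt v+1)}=\Omega\big(\min\{1,2^{k/2}/\sqrt r\}\big).
$$

This completes the proof of Result 1 and shows that the rate in (1) is optimal.

## 4 Polarized states and energy windows

### 4.1 Polarized states

**Theorem 11.** *Let $H$ be $k$-local with matching number at least $r$. Let $\rho=\bigotimes_i\rho_i$, where each $\rho_i$ has a Bloch vector of length at most $b\in[0,1]$. Then, for every $E$,*

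$$
\operatorname{Tr}[\rho\Pi_E]\le1-\Big(\frac{1-b}{1+b}\Big)^k+\frac{C_k}{\sqrt r}\le2kb+\frac{C_k}{\sqrt r}.
$$

*Conversely, for all $k\ge2$, $r$ and $b$, there are such $H$ and $\rho$ with $\operatorname{Tr}[\rho\Pi_0]\ge b$.*

*Proof.* **Reduction.** The left side is affine in each $\rho_i$, so we may assume that all Bloch vectors have length exactly $b$. By continuity we may also assume that $b<1$, and that $\rho$ is diagonalized by a product unitary from the dense set in Lemma 6. After conjugating,

$$
\rho=\Big(\frac{I+bZ}2\Big)^{\otimes n},
$$

and the leading form $p$ of $A=H-E$ has matching number at least $r$.

Let $V_j$ be the span of the basis states of Hamming weight $j$, and put $F_j=V_0\oplus\dots\oplus V_j$. On $V_j$ the state $\rho$ has eigenvalue $\pi_j=\pi_0\kappa^j$, where $\kappa=(1-b)/(1+b)$.

**Comparison with the leading form.** Let $m_l$ be the rank of $p:V_l\to V_{l+k}$, with $m_l=0$ for $l>n-k$. The operator $A$ raises Hamming weight by at most $k$, and $p$ is the part that raises it by exactly $k$. So $A:F_{j-k}\to F_j$ is block triangular with these blocks of $p$ on its diagonal, and

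$$
\dim(\operatorname{ran}A\cap F_j)\ge\sum_{l\le j-k}m_l .
$$

With $\pi_{n+1}:=0$, the state $\rho$ is the sum of the projectors onto the $F_j$ with nonnegative weights $\pi_j-\pi_{j+1}$. The trace of a product of two projectors is at least the dimension of the intersection of their ranges. Since $I-\Pi_E$ projects onto $\operatorname{ran}A$, we get

$$
1-\operatorname{Tr}[\rho\Pi_E]\ge\sum_{l\le n-k}\pi_{l+k}m_l=\kappa^k\big(1-\operatorname{Tr}[\rho K]\big),\tag{5}
$$

where $K$ is the projector onto $\ker p=\bigoplus_l(V_l\cap\ker p)$.

**Removing the polarization.** Fix a qubit $i$, and let $N_i=\{v:|1\rangle_i\otimes v\in\ker p\}$. The space $\ker p$ is invariant under $x_i$. So if $|0\rangle_i\otimes u+|1\rangle_i\otimes v\in\ker p$, then $u\in N_i$. Writing $Q_i$ for the projector onto $N_i$, we have

$$
|1\rangle\langle1|_i\otimes Q_i\ \le\ K\ \le\ |0\rangle\langle0|_i\otimes Q_i+|1\rangle\langle1|_i\otimes I .
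$$

Thus $\langle0|K|0\rangle_i\le Q_i\le\langle1|K|1\rangle_i$, and replacing $\rho_i$ by $I/2$ cannot decrease $\operatorname{Tr}[\rho K]$. Doing this for each qubit gives $\operatorname{Tr}[\rho K]\le\nu(p)\le C_k/\sqrt r$, by Theorem 10. The upper bound now follows from (5) and $1-\kappa\le2b$.

**The lower bound.** Keep $\rho=((I+bZ)/2)^{\otimes n}$ and take $n=kr$. Let $\ell=\sum_ix_i$ and

$$
H=\ell\,\Big(\sum_iZ_i\Big)^{k-2}\ell^\dagger .
$$

This is a $k$-local Hamiltonian. For every $k$-set $S$ and distinct $i,j\in S$, the word $x_ix_j^\dagger Z_{S\setminus\{i,j\}}$ has coefficient $(k-2)!$. So the matching number is $r$.

The kernel of $H$ contains $(\operatorname{ran}\ell)^\perp$, the space of Dicke's dark states [Dic54]. Moreover, $\operatorname{ran}\ell=\bigoplus_{j\ge1}\ell V_{j-1}$ has $\rho$-probability at most $\sum_{j=1}^n\pi_j\binom n{j-1}\le\kappa$. Hence $\operatorname{Tr}[\rho\Pi_0]\ge1-\kappa\ge b$. ∎

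Together with the binomial example in the maximally mixed state, this proves Result 2.

### 4.2 Energy windows

To treat intervals, we replace the rank by products of singular values. The maximum principle then takes the place of the semicontinuity of rank.

**Theorem 12.** *For all $k$ and $r$ there is $B=B(k,r)>1$ with the following property. Let $H$ be a $k$-local Hamiltonian on any number of qubits, with $\|H\|_F\le M$. Suppose that it has $r$ disjointly supported weight-$k$ terms with $|h_P|\ge1$. Then, for every $E\in\mathbb R$ and $0<\eta<M$, the fraction $w$ of eigenvalues in $[E-\eta,E+\eta]$ satisfies*

$$
w\le\frac{kC_k}{\sqrt r}+\frac{\log(BM)}{\log(M/\eta)} .
$$

*Proof.* Put $\mu=kC_k/\sqrt r$ and $A=H-E$. We may assume $w>\mu$, so in particular $\mu<1$. Note that $M\ge1$.

At most a fraction $1/r\le\mu$ of the eigenvalues exceed $M\sqrt r$ in absolute value. Hence $|E|\le M\sqrt r+\eta$, and

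$$
\|A\|_1\le\|A\|_2\le3M\sqrt r .\tag{6}
$$

By Lemma 6, we may assume that the leading form $p=\sum_Sc_Sx_S$ of $A$ satisfies $|c_{S_j}|^2\ge\theta:=(2/3)^k$ on disjoint sets $S_1,\dots,S_r$. Let $G$ be their union.

**Products of singular values.** Let $\Delta_m(A)=\|\wedge^mA\|_{\rm op}$ be the product of the $m$ largest singular values of $A$. For $|t|=1$, the polynomial (3) has the same singular values as $A$. The maximum principle gives $\Delta_m(p)\le\Delta_m(A)$.

Rescalings of $p$ by phases are unitarily equivalent to $p$. So the maximum principle on the polydisc gives

$$
\Delta_m(q)\le\Delta_m(p)\le\Delta_m(A)\quad\text{for every rescaling $q$ of $p$ by }t\in[0,1]^n.\tag{7}
$$

**Rescaling into a compact set.** Maximize

$$
\theta\sum_{i\in G}u_i-\sum_{S\subseteq G}|c_S|^2e^{u(S)}
$$

over $u\in(-\infty,0]^G$. The maximum is attained, because the function tends to $-\infty$ at infinity. Let $q$ be the rescaling of $p$ with $t_i=e^{u_i/2}$ on $G$ and $t_i=0$ elsewhere.

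The optimality conditions say that $\operatorname{Inf}_i(q)\le\theta$ for $i\in G$, with equality when $u_i<0$. If $u$ vanishes on all of $S_j$, then each $i\in S_j$ has $\operatorname{Inf}_i(q)\ge|c_{S_j}|^2\ge\theta$. So every $S_j$ contains a qubit of influence $\theta$, and $k\|q\|_{\rm c}^2=\sum_i\operatorname{Inf}_i(q)\ge r\theta$. As a form on $G$, therefore, $q$ belongs to the compact set

$$
\mathcal K=\big\{k\text{-forms }f\text{ on }kr\text{ qubits}:\ \max_i\operatorname{Inf}_i(f)\le\theta,\ \ \|f\|_{\rm c}^2\ge r\theta/k\big\}.
$$

Let $f\in\mathcal K$ have matching number $r'$. The $kr'$ qubits of a maximum matching meet every term, so $\|f\|_{\rm c}^2\le kr'\theta$. This gives $r'\ge r/k^2$. By Theorem 10, $f$ has rank at least $m_0=\lceil(1-\mu)2^{kr}\rceil$. By compactness, the $m_0$th singular value is bounded below on $\mathcal K$ by some $\sigma=\sigma(k,r)\in(0,1]$.

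Now put $m=m_02^{n-kr}\ge(1-\mu)2^n$. On all $n$ qubits, each singular value of $q$ is repeated $2^{n-kr}$ times. So (7) gives $\Delta_m(A)\ge\sigma^m$.

**Counting.** At least $m-(1-w)2^n\ge(w-\mu)2^n$ of the $m$ largest singular values of $A$ are at most $\eta$. For each of the other singular values $s$, we use $s/M\le e^{s/M}$. With (6), this gives

$$
\Big(\frac\sigma M\Big)^{2^n}\le\frac{\Delta_m(A)}{M^m}\le\Big(\frac\eta M\Big)^{(w-\mu)2^n}e^{3\sqrt r\,2^n}.
$$

Taking logarithms proves the theorem with $B=e^{3\sqrt r}/\sigma$. ∎

The logarithmic term is necessary.

**Proposition 13.** *For every $r$ and every $R\ge4r$, there is a 2-local Hamiltonian with $r$ disjoint weight-2 terms of coefficient $2$, with $\|H\|_F\le2R^2$, and with at least half of its eigenvalues in $[0,16r^4/R^2]$.*

*Proof.* On qubits $0,1,\dots,2r$, let $J=\sum_{i=1}^{2r}Z_i$ and

$$
H=J^2+R\,X_0J+R^2|1\rangle\langle1|_0 .
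$$

Each $Z_iZ_j$ with $1\le i<j\le2r$ has coefficient $2$, and $\|H\|_F\le4r^2+2rR+R^2\le2R^2$. On the sector $J=g$, the Hamiltonian acts on qubit $0$ as

$$
\begin{pmatrix}g^2&Rg\\Rg&g^2+R^2\end{pmatrix}.
$$

This matrix has determinant $g^4$, and its larger eigenvalue is at least $R^2$. Its smaller eigenvalue therefore lies in $[0,g^4/R^2]$, and $|g|\le2r$. ∎

With $M=2R^2$ and $\eta=16r^4/R^2$, the logarithmic term of Theorem 12 tends to $1/2$ as $R\to\infty$, while $w\ge1/2$. Taking $r$ large afterwards shows that its coefficient cannot be reduced. This proves Result 3.

We finish with the consequence for certification.

**Corollary 14.** *Suppose that $\Delta H$ satisfies the hypotheses of Theorem 12. Let $T\ge\sqrt r\,(BM)^{\sqrt r}/M$, and draw $t$ uniformly from $[0,T]$. Then one Bell sample from $e^{-it\Delta H}$ is the identity with probability at most $(kC_k+2)/\sqrt r$. If instead $\Delta H=0$, it is always the identity.*

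*Proof.* The second statement is immediate. For the first, take $\eta=M(BM)^{-\sqrt r}$. Theorem 12, applied with $E$ equal to each eigenvalue in turn, gives $1-\Lambda(\Delta H,\eta)\le(kC_k+1)/\sqrt r$. For $|\omega|\ge\eta$, we have $\mathbb E_t\cos(\omega t)\le1/(\eta T)\le1/\sqrt r$. Hence

$$
\mathbb E_t\,I(t)\le1-\Lambda(\Delta H,\eta)+\frac1{\sqrt r}\le\frac{kC_k+2}{\sqrt r}.\qquad∎
$$
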